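# Communication-Optimal Distributed Strongly Convex Stochastic Optimization: The Number of Transmissions on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many transmissions $N$ networked nodes need to minimize a sum of strongly convex costs on $\mathbb R^d$ at the optimal rate, given $T$ noisy queries per node. For zeroth order oracles and Lipschitz Hessians, Sahu, Jakovetić, Bajović and Kar obtained mean square error $O(T^{-2/3})$ with about $T^{3/4}$ transmissions per node. Later batching methods need $O(\log T)$. We prove that, on every connected graph, the optimal number is
$$\frac{\gamma}{N}\log_2\frac{d\log T}{\log W}+O(1),\qquad W=\min\{B+\log T,\,T\}.$$
Here $B\in\{0,1,\dots,\infty\}$ is the message length in bits, and $\gamma<2N$ is an explicit integer determined by the cut vertices of the graph. The error thus decays doubly exponentially in the communication cost, even with empty messages. The lower bound covers all randomized and event-triggered protocols. We also treat higher smoothness and first order oracles.

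## I. Introduction

In distributed stochastic optimization, each node of a network learns about its own cost through a stochastic zeroth order oracle ($\mathcal{SZO}$) or first order oracle ($\mathcal{SFO}$), and all nodes seek the minimizer of the sum. Two resources are spent: $T$ queries per node, and an expected number $\mathcal C_T$ of transmissions per node.

Sahu et al. [1] attained the order-optimal mean square error (MSE) with $\mathcal C_T=O(T^{3/4+\zeta})$ for any $\zeta>0$. Their MSE is $O(T^{-2/3})$ for $\mathcal{SZO}$ with Lipschitz Hessians, and $O(1/T)$ for $\mathcal{SFO}$. The resulting MSE-communication rates approach $\mathcal C_T^{-8/9}$ and $\mathcal C_T^{-4/3}$. We ask for the smallest $\mathcal C_T$ that preserves these errors at a given horizon $T$.

**Contributions.** For zeroth order optimization, we find this number up to an additive constant, for every graph, dimension and message length. For messages of at most polylogarithmic length it is
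$$\frac\gamma N\,(\log\log T-\log\log\log T)+O(1).$$
The same formula holds for first order optimization with Lipschitz Hessians. With only Lipschitz gradients, as in the first order theorem of [1], the optimal cost for such messages is $\Theta(\log T/\log\log T)$.

**Brief literature review.** Three groups of works are relevant.

The first concerns noisy oracles. The optimal zeroth order exponent is due to [2], and its sharp dimension dependence was settled in [3], [4]. The distributed method of [5] communicates at every iteration. For first order oracles, batching and acceleration give a logarithmic number of rounds [6], [7]; see [8] for recent work.

The closest work is that of Loginov et al. [4], who attain the optimal zeroth order rate in $O(\log T)$ batches of queries. Summing each batch over a spanning tree gives $\mathcal C_T=O(\log T)$, the best earlier bound we know in our setting. They also show that about $\log_p d$ batches are necessary at smoothness degree $p$. This quantity reappears here for unlimited messages, although our nodes may query adaptively between transmissions.

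The second group concerns exact derivatives, for which distributed Newton methods converge quadratically [9], [10]. The mechanism behind a doubly logarithmic cost is therefore classical. Our upper bound retains it under noise with only two moments and with empty messages, and achieves the optimal constant.

The third group concerns lower bounds. The logarithmic round bounds of [11], [12] restrict the algorithms and let the dimension grow. Reference [13] counts bits. Reference [14] proves a two-party tradeoff between rounds and bits for intersecting two curves. Like [14], we use nested instances, and we analyze them in the style of pointer chasing [15]. The new steps are an exact count of the broadcasts needed on a given graph and a bound on what silence can reveal.

We also borrow causal chains [16], signalling by timing [17], $st$-orderings [18], modular quantization [19], the median trick [20] and spherical smoothing [21].

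**Paper organization.** Section II gives the model and algorithms, and Section III the results. Sections IV–VI contain the proofs. Section VII concludes.

**Notation.** Logarithms are binary unless a base is shown. The norm $\|\cdot\|$ is Euclidean, or the induced operator norm, and $e_l$ is a coordinate vector. Asymptotic notation refers to $T\to\infty$ with the graph, $d$, $p$ and the constants in the assumptions fixed. It is uniform over instances and over the permitted message lengths.

## II. Model and the proposed algorithms

The nodes of a connected undirected graph $G=(V,E)$, with $|V|=N\ge2$, seek the minimizer $x^*$ of $f=\sum_i f_i$ over $\mathbb R^d$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$ and $0<\mu<L$. Also, $x^*\in\mathcal X=[-D,D]^d$, where $D\ge1$.

**Assumption 2** (smoothness degree $p\ge1$). The derivatives of $f_i$ of orders $2,\dots,p$ are $M$-Lipschitz, where $M>0$. For $p=1$ this is vacuous.

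**Assumption 3.** A query at $x$ returns $f_i(x)+\xi$ for $\mathcal{SZO}$, or $\nabla f_i(x)+\xi$ for $\mathcal{SFO}$. Given the past and the current query points, $\xi$ has mean zero and second moment at most $c_v\|x\|^2+\sigma^2$, where $\sigma>0$.

The zeroth order theorem of [1] has $p=2$, and its first order theorem has $p=1$. Put $\bar\sigma^2=\sigma^2+c_vdD^2$ and
$$\alpha=\frac{p}{2p+2}\quad(\mathcal{SZO}),\qquad \alpha=\frac12\quad(\mathcal{SFO}).$$
The order-optimal MSE is $T^{-2\alpha}$.

### A. Communication Scheme

There are $T$ slots. In each slot, a node may make one query and may then broadcast a string of at most $B$ bits. Its neighbors hear the string and identify its sender. For $B=0$ a transmission is a bare pulse, and for $B=\infty$ it is unrestricted.

A *protocol* is any randomized rule by which nodes act on what they have observed. It may depend on $T$, $G$ and the constants above. After slot $T$, node $i$ outputs $\hat x_i$.

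**Communication Cost.** As in [1], $\mathcal C_T$ is the expected number of transmissions per node, that is, the expected total divided by $N$. Silence is free.

For $a,b\in V$, let $\nu(a,b)$ count the nodes $u$ such that some component of $G-u$ contains neither $a$ nor $b$. Define
$$\gamma=N-1+\min_{a,b\in V}\nu(a,b),\qquad W=\min\{B+\log T,\,T\}.\tag{1}$$
When $a\ne b$, only cut vertices are counted. Hence $N-1\le\gamma\le2N-3$.

A *sweep order* is a sequence of nodes containing every node, in which each entry except the first has an earlier neighbor and each entry except the last has a later neighbor. Its reverse is also a sweep order. Lemma IV.1 provides one of length at most $\gamma+1$.

In a *sweep*, all entries but the last broadcast a packet in turn. A sweep performs two tasks.

- It relays a point from the first node to all nodes.
- It delivers to the last node a sum of local contributions, which may depend on that point. Each entry designates a later neighboring entry as its parent and forwards a partial sum. Each node adds its contribution at its first occurrence.

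Successive sweeps run in opposite directions.

Each transmission is assigned its own window of $\lceil\sqrt T\rceil$ slots. Its position in the window and its contents together encode at least $W/3$ bits for large $T$. A packet of $\ell$ bits thus takes at most $\lceil3\ell/W\rceil$ transmissions.

### B. Zeroth Order Optimization

An *$\eta$-estimate* of $\nabla f_i(y)$ has conditional MSE at most $\eta^2$. A *robust $\eta$-estimate* has $\ell_\infty$ error at most $\eta$ with conditional probability at least $1-T^{-5}$. Lemma IV.2 constructs both.

Let $A$ be the constant in Lemma IV.3. Fix $J=\binom{d+p-1}{d}$ points of $[-1,1]^d$ on which interpolation by polynomials of degree at most $p-1$ is uniquely solvable. Sums modulo an integer are decoded to a representative of least absolute value.

**Refinement** with center $x\in\mathcal X$ and parameters $(r,r',m)$ is the following sweep.

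1. Split $x+[-r,r]^d$ into $m^d$ congruent subcubes, and copy the $J$ points affinely into each.
2. At every copied point, each node forms a robust $\eta$-estimate, with $\eta=r'/A$, and rounds it to $\eta\mathbb Z^d$. The resulting integers are summed modulo $q=\lceil A^2r/r'\rceil$.
3. The last node interpolates the sums on each closed subcube, obtaining a piecewise polynomial field $P$. It finds a minimizer $y$ of $\|P\|$ over the parts of the subcubes lying in $\mathcal X$.
4. It obtains the new center $x'\in\mathcal X$ by rounding the coordinates of $y-x$ toward zero, to multiples of $r'/2$. The next sweep relays $x'-x$.

For $p\ge2$, set $x_0=0$, $r_0=D$, and
$$m=\lfloor W^{1/(8d)}\rfloor,\qquad r_*=T^{-3\alpha/4},\qquad r_j=\max\{r_*,\,A^{-1}m^{-p^{j-1}}\}\quad(j\ge1).$$
Refine first with $(r_0,r_1,m)$, and then with $(r_j,r_{j+1},1)$ until the radius is $r_*$. Let $x$ be the resulting center. Three more sweeps complete the algorithm.

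1. The first distributes $x$. In parallel, the nodes form robust $r_*$-estimates at $x$ and at $x+\sqrt{r_*}e_l$ for $l\le d$. Each then spends all unreserved slots on a further estimate $\hat g_i$ of $\nabla f_i(x)$, specified in Section IV.
2. The second sums these $d+2$ vectors *at full precision*: coordinates are rounded to multiples of $1/T$, and the integers are added modulo $T^3$. The last node forms the average $\bar g$ of the $\hat g_i$, and the matrix $\hat H$ of difference quotients of the averaged robust estimates.
3. The third distributes the projection of $x-\hat H^{-1}\bar g$ onto $\mathcal X$, rounded toward zero to multiples of $1/T$. This is the common output. If $\hat H$ is singular, the Newton correction is omitted.

### C. First Order Optimization

For $p\ge2$ we use the same algorithm with $\alpha=1/2$.

For $p=1$, take $m=\lfloor(W/\log^2W)^{1/d}\rfloor$ and $r_{j+1}=Ar_j/m$, again with $x_0=0$ and $r_0=D$. Refine with $(r_j,r_{j+1},m)$ until the radius is at most $\bar r=W^3/\sqrt T$.

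Then take projected gradient steps of size $1/L$ for $f/N$ on $\mathcal X$, one per sweep, at full precision. Step $k\ge0$ uses $\eta_k$-estimates, where $\eta_k=\bar r(1-\mu/(2L))^k$. Continue while $\eta_k\ge A'/\sqrt T$, for a large constant $A'$. A last sweep distributes the result.

## III. Convergence rates: Statement of main results and interpretations

For $p\ge2$, write
$$\Lambda=\log_p\frac{d\log T}{\log W}.$$

### A. Main Results: Zeroth Order Optimization

**Theorem III.1.** *Let Assumptions 1–3 hold with $p\ge2$ and the $\mathcal{SZO}$. There is $T_0$, independent of $B$, such that the following hold for $T\ge T_0$.*

*1) The algorithm of Section II-B satisfies $\mathbb E\|\hat x_i-x^*\|^2=O(T^{-p/(p+1)})$ at every node. With $c_p$ depending only on $p$,*
$$\mathcal C_T\le\frac\gamma N\Big(\Lambda+8+c_p\,\frac{d^p\log T}{W}\Big).\tag{2}$$

*2) If $p=2$ and the noises at different nodes are conditionally uncorrelated, then*
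$$\mathbb E\|\hat x_i-x^*\|^2\le\frac{5/4+o(1)}{\mu^2}\Big(\frac{Md^2\bar\sigma^2}{NT}\Big)^{2/3}.\tag{3}$$

*3) Suppose a protocol gives some fixed node MSE at most $T^{-1/3}$ on every instance. Then on some instance*
$$\mathcal C_T\ge\frac\gamma N(\Lambda-6).\tag{4}$$
*This holds even for noiseless oracles.*

For $p=2$ and $B=0$, part 1) replaces the rate $\mathcal C_T^{-8/9+\zeta}$ of [1] by
$$\mathbb E\|\hat x_i-x^*\|^2=O\Big(2^{-\frac23\cdot2^{N\mathcal C_T/\gamma}}\Big).$$
By part 3), the constant $N/\gamma$ cannot be increased. Bound (3) has the dependence on $d$ and $NT$ that is minimax for a single machine making all $NT$ queries [3], [4].

When $B\ge d^p\log T$, the gap between (2) and (4) is bounded in terms of $p$ alone. Unlimited messages therefore cost $(\gamma/N)\log_pd$ transmissions per node, up to such a constant, however large $T$ is.

The leading term involves neither $L/\mu$ nor the spectral gap of $G$. All 2-connected graphs and all graphs with a Hamiltonian path have $\gamma=N-1$. A star with at least three leaves has $\gamma=N$. A tree whose internal nodes have degree three has $\gamma=3N/2-2$.

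### B. Main Results: First Order Optimization

**Theorem III.2.** *Let Assumptions 1–3 hold with the $\mathcal{SFO}$.*

*1) For $p\ge2$ and large $T$, the MSE $O(1/T)$ is attained with cost (2), and part 3) of Theorem III.1 holds. If the noises at different nodes are conditionally uncorrelated, the MSE is at most $(1+o(1))\bar\sigma^2/(\mu^2NT)$.*

*2) Let $p=1$ and $\log W=o(\sqrt{\log T})$. The MSE $O(1/T)$ is attained with*
$$\mathcal C_T\le(1+o(1))\,\frac\gamma N\,\frac{d\log T}{2\log W}.$$
*Every protocol with worst-case MSE $O(1/T)$ has, on some instance,*
$$\mathcal C_T\ge(1-o(1))\,\frac\gamma N\,\frac{d\log T}{2\,(\log W+(N+7)\log\log T)}.$$

Part 2) determines the order throughout its range. It determines the leading constant when $\log W/\log\log T\to\infty$.

**Remark III.3.** The results concern a fixed problem class and large $T$. The threshold $T_0$ is not optimized and is very large for short messages. Unlike the methods of [1], ours use the graph, the class constants and the horizon. Our nodes also listen while silent. If $B\ge\log T$, all transmissions can take place in prearranged slots. Requiring listeners to transmit, as in [1], then multiplies the cost by at most $N$.

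Targeting a given horizon is necessary for any cost below $\log T$.

**Proposition III.4.** *For either oracle and any $B$, suppose a node has MSE $O(k^{-2\alpha})$ after every slot $k\le T$, on all instances. Then $\mathcal C_T=\Omega(\log T)$ on some instance.*

## IV. Proof of the main result: Zeroth order optimization

We first show that $\gamma$ packets suffice to raise the error to the power $p$. We then show that, on suitable instances, each such gain requires $\gamma$ transmissions. All lemmas hold for both oracles and all $p\ge1$.

### A. The upper bound

**Lemma IV.1.** *For all $a,b\in V$ there is a sweep order from $a$ to $b$ of length at most $N+\nu(a,b)$.*

*Proof.* Start with a simple path from $a$ to $b$. While the set $U$ of nodes used is not $V$, take a component $H$ of $G-U$.

Suppose $H$ has two distinct neighbors $u,u'\in U$, named so that an occurrence of $u$ precedes one of $u'$. Take a simple path from $u$ through $H$ to $u'$, and insert its interior right after that occurrence.

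Otherwise $H$ has a single neighbor $u\in U$. Then $H$ is a component of $G-u$ missing $a$ and $b$, so $\nu(a,b)$ counts $u$. Choose $v\in H$ adjacent to $u$. If $u$ occurs once, replace it by $u,v,u$. If it occurs twice, insert $v$ after its first occurrence.

Each operation preserves the endpoints and both neighbor conditions. Only nodes counted by $\nu(a,b)$ are repeated, and each occurs at most twice. ∎

**Lemma IV.2.** *For $y\in[-2D,2D]^d$ and $0<\eta\le1$, an $\eta$-estimate takes $O(\eta^{-1/\alpha})$ queries. A robust one takes $O(\eta^{-1/\alpha}\log T)$.*

*Proof.* All queries below lie in a fixed bounded set. Their noises are therefore martingale differences with bounded conditional variance. For the $\mathcal{SFO}$, average the answers.

For the $\mathcal{SZO}$, choose weights with $\sum_{k=0}^p\omega_k\psi(k)=\psi'(0)$ for all polynomials $\psi$ of degree at most $p$. Write $\hat f_i$ for a noisy value. Estimate $\partial_lf_i(y)$ by averaging $n$ copies of
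$$h^{-1}\sum_k\omega_k\hat f_i(y+khe_l).$$
The MSE is $O(h^{2p}+1/(nh^2))$. Take $h$ to be a small multiple of $\eta^{1/p}$ and $n$ a large multiple of $\eta^{-2-2/p}$.

For robustness, take the coordinatewise median of $k$ successive $(\eta/2)$-estimates. Each errs by more than $\eta$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, at least half do so with probability at most $e^{-k/8}$. Thus $k=O(\log T)$ suffices. ∎

**Lemma IV.3.** *There is a constant $A\ge1$ with the following property for large $T$. Suppose $m^d\le T$, $A(r/m)^p\le r'\le r\le D$ and $\|x-x^*\|_\infty\le r$. Then refinement gives $\|x'-x^*\|_\infty\le r'$ with conditional probability at least $1-T^{-3}$. A partial sum and the increment $x'-x$ together occupy at most $2Jdm^d\log(2A^2r/r')$ bits.*

*Proof.* Take $A\ge D$, so that $\eta\le1$. All $NJm^d$ robust estimates succeed with probability at least $1-T^{-3}$. Assume they do.

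At each interpolation point, the rounded sum is within $2N\eta$ of $\nabla f$ in $\ell_\infty$. The cube contains $x^*$, so $\|\nabla f\|\le2NL\sqrt d\,r$ on it. The integer sums thus have absolute value at most $2N(1+L\sqrt d)Ar/r'$. They are decoded correctly if $A>4N(1+L\sqrt d)$.

On each subcube, $\nabla f$ is within $O((r/m)^p)$ of its Taylor polynomial of degree $p-1$. Interpolation reproduces that polynomial, and its norm as an operator on bounded data is invariant under rescaling. Hence
$$\sup\|P-\nabla f\|\le\Delta:=NA_1\big(\eta+(r/m)^p\big)\le2NA_1r'/A,$$
where the constant $A_1$ does not depend on $A$. Since $x^*$ is a candidate in the minimization,
$$N\mu\|y-x^*\|\le\|\nabla f(y)\|\le\|P(y)\|+\Delta\le\|P(x^*)\|+\Delta\le2\Delta.$$
For $A\ge8A_1/\mu$ this gives $\|y-x^*\|\le r'/2$. Rounding adds at most $r'/2$ per coordinate.

Finally, the sum and the increment consist of $(Jm^d+1)d$ integers, each with at most $q$ possible values. ∎

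*Proof of Theorem III.1, parts 1) and 2).* For large $T$ we have $A(D/m)^p\le A^{-1}m^{-1}\le r_1$. While $j\ge1$ and $r_j>r_*$,
$$Ar_j^p=A^{1-p}m^{-p^j}\le r_{j+1}.$$
So Lemma IV.3 applies to every refinement.

*Cost.* We have $\log m\ge(\log W)/(16d)$ and $\log(1/r_*)\le\frac38\log T$. The number $R$ of refinements therefore satisfies
$$R\le1+\lceil\Lambda+\log_p6\rceil\le\Lambda+5.$$
Packets in the first sweep have $O(W^{1/8}\log W)$ bits and take one transmission each. The increment from that sweep has at most $\log T$ bits. The bit counts of the later refinements telescope to at most
$$2Jd\big(R\log(2A^2)+\log(1/r_*)\big)\le Jd\log T.$$
The closing sweeps add at most an absolute constant times $d^2\log T$ bits. There are $R+3$ sweeps of at most $\gamma$ packets each, and $J\le(d+1)^{p-1}$. This proves (2).

The transmission windows and all robust estimates occupy $O(T^{7/8}\log^2T)$ slots, even though nodes query in turn during refinement. So $T-o(T)$ slots remain for the $\hat g_i$.

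*Error.* Let $\mathcal G$ be the event that all robust estimates succeed. Its complement has probability $O(T^{-2})$. Put
$$e=\frac1N\sum_i\big(\hat g_i-\nabla f_i(x)\big).$$
For each choice of $\hat g_i$ below, $\mathbb E[\|e\|^2;\mathcal G]=O(T^{-2\alpha})$. By Chebyshev's inequality, the probability that $\mathcal G$ holds and full precision decoding fails is $O(T^{-4})$. Outputs lie in $\mathcal X$, so all failures together contribute $O(T^{-2})$ to the MSE.

Write $\nabla f(x)/N=H_*(x-x^*)$, where $H_*\succeq\mu I$ is the mean Hessian of $f/N$ along the segment. On $\mathcal G$, Assumption 2 gives $\|\hat H-H_*\|=O(\sqrt{r_*})$. With correct decoding,
$$x-\hat H^{-1}\bar g-x^*=\hat H^{-1}\big[(\hat H-H_*)(x-x^*)-e\big]+O(1/T).$$
The first term in brackets is $O(r_*^{3/2})=O(T^{-9\alpha/8})$. Therefore
$$\mathbb E\|\hat x_i-x^*\|^2\le\frac{1+o(1)}{\mu^2}\,\mathbb E[\|e\|^2;\mathcal G]+o(T^{-2\alpha}).\tag{5}$$

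For $p\ge3$, take $\hat g_i$ from Lemma IV.2 with $\eta=O(T^{-\alpha})$. Then (5) proves part 1).

For $p=2$, let $\tilde g_i$ be the robust estimate at $x$. Let $\hat g_i$ be the average of
$$\tilde g_i+\frac d{2h}\Big(\hat f_i(x+h\phi)-\hat f_i(x-h\phi)-2h\langle\tilde g_i,\phi\rangle\Big)\phi$$
over $(1-o(1))T/2$ independent uniform unit vectors $\phi$.

We use $\mathbb E\phi\phi^\top=I/d$ and the identity $\mathbb E[(d/h)f_i(x+h\phi)\phi]=\mathbb E\nabla f_i(x+hU)$, where $U$ is uniform in the unit ball [21]. Since $\mathbb EU=0$, the conditional bias is at most $Mh^2/2$.

On $\mathcal G$, the noiseless summands are within $O(1)$ of $\nabla f_i(x)$. Their fluctuation therefore has second moment $O(1/T)$ after averaging. The noise part of $e$ is centered. Its second moment is at most $(1+o(1))d^2\bar\sigma^2/(h^2NT)$ for uncorrelated nodes, and at most $N$ times this in general.

Choose $h^6=d^2\bar\sigma^2/(M^2NT)$. For uncorrelated nodes,
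$$\mathbb E[\|e\|^2;\mathcal G]\le(1+o(1))\Big(\frac{M^2h^4}4+\frac{d^2\bar\sigma^2}{h^2NT}\Big),$$
and (5) gives (3). In general the bound is $O(T^{-2/3})$, which completes part 1). ∎

### B. The lower bound

Number the slots that contain a transmission as *steps* $1,2,\dots$. For $k\le k'$, write $(u,k)\leadsto(v,k')$ if there are a walk $u=v_0,\dots,v_l=v$, with $l\ge0$, and steps $k<k_1<\dots<k_l\le k'$ such that $v_{i-1}$ transmits at step $k_i$. We call this a *chain*.

Define $t_v(0)=0$ and
$$t_v(j+1)=\min\{k:\ (u,t_u(j))\leadsto(v,k)\text{ for all }u\in V\},$$
with $\min\emptyset=\infty$. We say that $v$ *reaches level $j$* at step $t_v(j)$.

**Lemma IV.4.** *If some node reaches level $R\ge1$, then at least $\gamma(R-1)$ transmissions have occurred.*

*Proof.* Let $\theta_j=\min_vt_v(j)$. Fix $1\le j<R$, and let $a$ attain $\theta_j$ and $b$ attain $\theta_{j+1}$. It suffices to find $\gamma$ transmissions in $I=(\theta_j,\theta_{j+1}]$. Every $u\ne b$ transmits in $I$, since $(u,t_u(j))\leadsto(b,\theta_{j+1})$.

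For each $u$, choose a node $s_u$ such that no chain from $(s_u,t_{s_u}(j-1))$ uses a transmission of $u$ at a step at most $\theta_j$. If $u$ has no such transmission, any node will do. Otherwise, $u$ had not reached level $j$ before the last such transmission, and this supplies $s_u$.

Call $u$ *marked* if some component of $G-u$ contains neither $s_u$ nor $b$. Take $v$ in that component. The chain from $(s_u,t_{s_u}(j-1))$ to $(v,t_v(j))$ uses a transmission of $u$, which must lie in $(\theta_j,t_v(j)]$. If $u\ne b$, the chain from $(v,t_v(j))$ to $(b,\theta_{j+1})$ uses a later one. So $I$ contains at least $N-1$ transmissions plus one for each marked node.

For $u\ne a$, the chain from $(s_u,t_{s_u}(j-1))$ to $(a,\theta_j)$ avoids $u$. Hence $s_u$ and $a$ lie in one component of $G-u$, and $u$ is marked exactly when $\nu(a,b)$ counts it. This gives at least $\nu(a,b)$ marked nodes, unless $a$ is counted but unmarked.

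In that case, exactly one component of $G-a$ misses $b$. Choose a neighbor $a'$ of $a$ in it. Then $\nu(a',b)$ does not count $a$. Any other node $u$ that it counts is also counted by $\nu(a,b)$. Indeed, $a$ and $a'$ are connected in $G-u$ when $u\notin\{a,a'\}$, while $a$ and $b$ are connected in $G-a'$. So at least $\nu(a',b)$ nodes are marked.

In both cases (1) gives the claim. ∎

**Hard instances.** Fix integers $R,m\ge2$ and a small constant $c_0\le1/8$. Set
$$h_0=1,\qquad h_{j+1}=\frac{c_0h_j^p}{Nm}.\tag{6}$$
Consider words over the alphabet $\{0,\dots,N(m-1)\}^d$. Put $y_\emptyset=0$, and $y_{wz}=y_w+h_{j+1}z$ for a word $w$ of length $j$ and a letter $z$.

The *cell* of $w$ is the open cube of side $h_j$ centered at $y_w$. Its *core* is the concentric open cube of side $h_j/2$. By (6), the cells of the words $wz$ are disjoint and lie in the core of $w$.

For each node $u$ and each word $w$ of length less than $R$, draw a *table entry* $z_u(w)$ independently and uniformly from $\{0,\dots,m-1\}^d$. Let $\chi$ be smooth, supported in $(-\frac12,\frac12)^d$, and equal to one on $[-\frac14,\frac14]^d$. With $\lambda=(\mu+L)/2$, define
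$$f_u(x)=\frac\lambda2\|x\|^2-\lambda N\sum_{j<R}\ \sum_{|w|=j}h_{j+1}\,\chi\Big(\frac{x-y_w}{h_j}\Big)\langle z_u(w),x-y_w\rangle.\tag{7}$$

Each summand is affine on its core. So at any point, at most one summand has nonzero derivatives of order two or more. For $2\le k\le p+1$, its $k$-th derivative is $O(c_0h_j^{p+1-k})=O(c_0)$, uniformly in $m$ and $R$. A small $c_0$ therefore ensures the derivative bounds of Assumptions 1 and 2.

Define $w_0=\emptyset$, and obtain $w_{j+1}$ by appending the letter $\sum_uz_u(w_j)$ to $w_j$. The point $y_{w_R}$ lies in the cores of $w_0,\dots,w_{R-1}$, and (7) gives $\nabla f(y_{w_R})=0$. Thus $x^*=y_{w_R}\in\mathcal X$.

**Records and plans.** Use exact oracles and fix the protocol's coins. Independent additive noise could be fixed along with the coins. Set
$$K=\gamma R,\qquad\epsilon=\frac1{6NR^2},\qquad S=(K+1)(W+2),\qquad n=\Big\lceil\frac{S+\log(1/\epsilon)}{\epsilon^2}\Big\rceil.$$
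We examine only the first $K$ steps of the execution, and define levels with respect to them.

A node's *record* lists the slots in which it sent or heard something, with the senders and messages. The *run of $u$ on a record $\rho$* is its behavior through slot $T$ if it hears the incoming messages in $\rho$ and no others. Its *plan at $\rho$* is the slot and contents of its first transmission in that run after the last slot of $\rho$, or "never".

Runs and plans depend only on $\rho$ and $u$'s own table. Each step takes place at the earliest currently planned slot, and its transmitters are the nodes that planned that slot.

For $j\ge1$, let $\rho_{u,j}$ be the record of $u$ just before step $t_u(j)$, or its last record if $t_u(j)=\infty$.

In the next two lemmas, fix $u$ and $j<R$, and condition on all entries except $\mathbf z=(z_u(w))_{|w|=j}$. Let $\Pi$ be the transcript through step $t_u(j)$, or the whole examined transcript if that time is infinite. The first lemma bounds what silence can reveal.

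**Lemma IV.5.** *Call $v\ne u$ uninformed after step $k\ge0$ if $(u,t_u(j))\not\leadsto(v,k)$. Then $\Pi$ determines a set of at most $N(K+2)^N$ pairs that contains every $(v,\rho)$ such that $v$ holds record $\rho$ while uninformed.*

*Proof.* A *configuration* consists of the set of uninformed nodes and their records. The at most $K+1$ configurations through step $t_u(j)$ are determined by $\Pi$.

Define two operations on configurations. A *deletion* removes a node. An *advance* lets the members with the earliest plan among the members transmit, and updates records as if nobody else transmitted. Advances are deterministic, because the tables of all nodes other than $u$ are fixed.

Consider a step after $t_u(j)$. A member that hears a nonmember becomes informed, and the other members hear only members. If no member transmits, the step thus consists of deletions. Otherwise it is an advance followed by deletions.

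Every later configuration is therefore specified by the number of advances and, for each of $N-1$ nodes, the number of advances before its deletion, if any. This leaves at most $(K+1)(K+2)^{N-1}$ possibilities. Adding the first $K+1$ gives at most $(K+2)^N$ configurations, each with fewer than $N$ records. ∎

**Lemma IV.6.** *For $1\le j<R$, one can assign to each record $\rho$ a list $\mathcal L_{u,j}(\rho)$ of at most $n$ words of length $j$, using only $u$'s table, so that the following holds.*

*The values of $\mathbf z$ split into classes on which $\Pi$ and $\mathcal L_{u,j}(\rho_{u,j})$ are constant. Outside classes of total probability at most $\epsilon$, every entry of $\mathbf z$ indexed by a word off the list is, given the class, within total variation $\epsilon$ of uniform.*

*Proof.* Suppose first that $W=T$. List the words of length $j$ whose cells are queried in the run of $u$ on $\rho$. There are at most $T\le n$ of them.

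The entry $z_u(w)$ affects $f_u$ only in the cell of $w$. Changing entries off $\mathcal L_{u,j}(\rho_{u,j})$ thus preserves the run on $\rho_{u,j}$. That run includes all of $u$'s actual transmissions through step $t_u(j)$, so $\Pi$ and the list are preserved too. The sets of tables obtained by such changes form the required classes. On each class, the unlisted entries are exactly uniform.

Now suppose $W=B+\log T$. Let $X(\rho)$ be the set of values that, substituted for $\mathbf z$, give $u$ the same plans at all prefixes of $\rho$. Call $w$ *heavy* if its entry, under the uniform law on $X(\rho)$, is farther than $\epsilon$ from uniform. List the heavy words if there are at most $n$, and list nothing otherwise.

Let $Y$ be the sequence of $u$'s plans at the prefixes of $\rho_{u,j}$. The execution through step $t_u(j)$ uses $\mathbf z$ only through these plans. By induction on steps, $Y$ determines $\Pi$ and $\rho_{u,j}$, and the values of $\mathbf z$ producing the same $Y$ are exactly those in $X(\rho_{u,j})$. Take these sets as the classes.

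There are at most $T2^{B+1}=2^{W+1}$ plans, and $Y$ contains at most $K+1$ of them. So there are at most $2^S$ classes. Those of probability below $\epsilon2^{-S}$ have total probability at most $\epsilon$.

On any other class, the entropy of $\mathbf z$ is within $S+\log(1/\epsilon)$ of its maximum. By subadditivity, the entropy deficits of its entries sum to at most this amount. By Pinsker's inequality, each heavy word contributes at least $\epsilon^2$. Hence there are at most $n$ heavy words, and all are listed. ∎

**Lemma IV.7.** *There is $c_N$, depending only on $N$, with the following property. Suppose $m^d\ge c_NWR^{N+7}$, and some fixed node has MSE at most $h_R^2/(8R)$ on all instances (7). Then $\mathcal C_T\ge\gamma(R-2)/N$ on one of them.*

*Proof.* Since $K\le2NR$, we can choose $c_N$ so that
$$nN(K+2)^N\le\epsilon m^d.\tag{8}$$

Let $\mathcal L_{v,R}(\rho)$ consist of the word of length $R$, if any, whose cell contains the output of the run of $v$ on $\rho$. For $1\le j\le R$, let $\mathcal H_j$ be the event that $w_j\in\mathcal L_{v,j}(\rho_{v,j})$ for some $v$. Let $\mathcal H_0$ be empty. We claim that
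$$\mathbb P(\mathcal H_{j+1}\setminus\mathcal H_j)\le3N\epsilon\qquad(0\le j<R).\tag{9}$$

Suppose $v$ witnesses $\mathcal H_{j+1}$. Let $k=t_v(j+1)-1$, or let $k$ be the number of examined steps if $t_v(j+1)=\infty$. Let $i\le j$ be the highest level that $v$ has reached by step $k$.

Some $u$ satisfies $(u,t_u(i))\not\leadsto(v,k)$, and $u\ne v$ because $t_v(i)\le k$. Since $t_u(j)\ge t_u(i)$, node $v$ holds $\rho_{v,j+1}$ while uninformed with respect to $(u,j)$.

We take a union bound over $u$. Fix $u$ and condition on all entries but $\mathbf z$. Then $w_j$ is fixed, and $w_{j+1}$ is an injective function of $z_u(w_j)$. Condition further on a class from Lemma IV.6. For $j=0$, use a single class and an empty list.

The list rules of the nodes $v\ne u$ are now fixed. By Lemma IV.5 and (8), all lists $\mathcal L_{v,j+1}$ held by uninformed nodes lie in a fixed set of at most $\epsilon m^d$ words.

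If $w_j\in\mathcal L_{u,j}(\rho_{u,j})$, then $\mathcal H_j$ occurs. Otherwise, on a nonexceptional class, $w_{j+1}$ falls in the fixed set with probability at most $2\epsilon$. Exceptional classes add $\epsilon$. This proves (9), and so
$$\mathbb P(\mathcal H_R)\le3NR\epsilon=\frac1{2R}.$$

Let $v$ be the accurate node, and suppose the whole execution has fewer than $\gamma(R-1)$ transmissions. Then all its steps are examined, and $t_v(R)=\infty$ by Lemma IV.4. So $\rho_{v,R}$ is the complete record of $v$. Hence either $\mathcal H_R$ occurs or $\|\hat x_v-x^*\|\ge h_R/2$.

Now average over the coins as well. By Markov's inequality, the latter event has probability at most $1/(2R)$. The expected number of transmissions, averaged over instances, is thus at least
$$\gamma(R-1)(1-1/R)\ge\gamma(R-2).\qquad∎$$

*Proof of Theorem III.1, part 3).* Take $R=\lfloor\Lambda\rfloor-3$. If $R<2$, then (4) is trivial. Otherwise let $m=\lceil(c_NWR^{N+7})^{1/d}\rceil$.

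Since $R=O(\log\log T)$ and $W\ge\log T$, we have $\log(Nm/c_0)=(1+o(1))(\log W)/d$. By (6),
$$\log\frac1{h_R}=\frac{p^R-1}{p-1}\log\frac{Nm}{c_0}\le\Big(\frac18+o(1)\Big)\log T.$$
So $h_R^2/(8R)\ge T^{-1/3}$ for large $T$. Lemma IV.7 applies, and $R-2\ge\Lambda-6$. ∎

## V. Proof of the main result: First order optimization

*Proof of Theorem III.2, part 1).* The proofs of (2), (4) and (5) apply with $\alpha=1/2$. Let $\hat g_i$ be the mean of the remaining $T-o(T)$ answers at $x$. Then $\mathbb E\|e\|^2\le(1+o(1))\bar\sigma^2/T$, with a further factor $1/N$ for uncorrelated nodes. Substitute in (5). ∎

*Proof of part 2).* For the upper bound, Lemma IV.3 applies to every refinement of Section II-C. Packets have $O(m^d\log m)=O(W/\log W)$ bits, so each takes one transmission. The number of refinements is at most
$$1+\frac{\log(D\sqrt T)}{\log(m/A)}=(1+o(1))\frac{d\log T}{2\log W}.$$
The radii decrease geometrically, and the last is at least $\bar r/m\ge W^2/\sqrt T$. By Lemma IV.2, refinement uses $O(W\cdot TW^{-4}\log T)=o(T)$ queries.

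Let $\Delta_k$ be the root MSE before gradient step $k$. Then $\Delta_0=O(\bar r)$. An exact step contracts distances by $1-\mu/L$. Rounding and decoding failures add $O(1/T)$, as in Section IV-A. Hence
$$\Delta_{k+1}\le(1-\mu/L)\Delta_k+\eta_k/L+O(1/T).$$
Induction gives $\Delta_k=O(\eta_k)$, so the final MSE is $O(1/T)$.

The gradient steps use $O(\sum_k\eta_k^{-2})=O(T/A'^2)$ query slots, which is at most $T/2$ for large $A'$. All transmission windows together take $o(T)$ slots. There are $O(\log W)$ gradient steps, each with packets of $O(\log T)$ bits. They cost $O(\log W)=o(\log T/\log W)$ transmissions.

For the lower bound, put $W'=W\log^{N+7}T$ and fix $\delta\in(0,1)$. Take
$$m=\lceil(c_NW')^{1/d}\rceil,\qquad R=\Big\lfloor(1-\delta)\frac{d\log T}{2\log W'}\Big\rfloor.$$
Then $R\to\infty$, and $R\le\log T$ for large $T$. By (6),
$$h_R^2=\Big(\frac{c_0}{Nm}\Big)^{2R}\ge T^{-1+\delta-o(1)}.$$
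An MSE of $O(1/T)$ therefore satisfies the hypothesis of Lemma IV.7. Since $\delta$ is arbitrary, the bound follows. ∎

## VI. Proof of Proposition III.4

Let $v$ be the accurate node, and fix $u\ne v$. Use independent isotropic Gaussian noise of total variance $\sigma^2$. For a small constant $\vartheta\le1/8$ and bits $\beta_1,\dots,\beta_R$, put
$$h_j=\vartheta^j,\qquad\delta_j=c_0h_j^p,\qquad y_j=\sum_{l<j}\beta_l\delta_le_1.$$
Give every node the cost $\lambda\|x\|^2/2$, and subtract from the cost of $u$ the function
$$\lambda N\sum_{j=1}^R\beta_j\delta_j\,\chi\Big(\frac{x-y_j}{h_j}\Big)\langle e_1,x-y_j\rangle.$$
As for (7), each summand is supported in the core of the previous one. The instance is admissible for small $c_0$, and $x^*=y_{R+1}$.

Flipping $\beta_j$ moves $x^*$ by $\delta_j$. It changes values by $O(\delta_jh_j)$ and gradients by $O(\delta_j)$, uniformly in $\vartheta$. Each query thus contributes Kullback–Leibler divergence $O(\delta_j^{1/\alpha})$.

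Let $k_j=\lfloor c_1\delta_j^{-1/\alpha}\rfloor$ for a small constant $c_1$. By Pinsker's inequality, the two executions can be coupled to agree through slot $k_j$ with probability at least $0.9$. Afterwards, give the nodes other than $u$ the same coins and noises in both.

If the executions agree through $k_j$ and $u$ is silent in both during $(k_j,k_{j+1}]$, then $v$ holds the same estimate in both at slot $k_{j+1}$. It then errs by at least $\delta_j/2$ in one of them. In each execution, such an error has probability $O(k_{j+1}^{-2\alpha}/\delta_j^2)=O(\vartheta^{2p})$, which is at most $0.1$ for small $\vartheta$.

The probabilities that $u$ transmits in $(k_j,k_{j+1}]$ under the two instances therefore sum to at least $0.7$. Averaging over the bits gives at least $0.35R$ expected transmissions. The largest $R$ with $k_{R+1}\le T$ is $\Omega(\log T)$. ∎

## VII. Conclusion

For costs with Lipschitz Hessians, we have determined the number of transmissions needed for order-optimal zeroth and first order optimization, up to an additive constant, on every connected graph. Each squaring of the error costs $\gamma$ broadcasts in total. Timing can replace the contents of short messages, but neither randomization nor silence lowers this price. Two questions remain for short messages: the dependence of the additive term on $d$, and the leading constant when only the gradients are Lipschitz.
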